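\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\oM}{\overline{M}}
\newcommand{\distrf}{\stackrel{\cD_{\mathrm f}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
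\renewcommand{\mid}{\,|\,}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}

\begin{document}

\begin{center}
{\bfseries\Large Optimal observable centering for aggregation of random coefficient INAR(1) processes in the critical case}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider $N$ independent stationary INAR(1) processes observed up to time $n$, with Poisson($\lambda$) innovations and a random coefficient of density $\psi(x)(1-x)$, where $\psi(x)\to\psi_1\in(0,\infty)$ as $x\uparrow1$. Ned\'enyi and Pap obtained Brownian iterated limits for the aggregated partial sums, centered by the unobservable conditional means. We determine how accurately this centering can be recovered from data when $N$ and $n$ tend to infinity at any relative speed. On the scale on which the limit is a standard Brownian motion, the smallest possible error is asymptotically normal. If the individual series are observed, its variance is an explicit constant $\rho(\lambda)\in(1/2,1)$, attained by an estimator that requires neither $\lambda$ nor $\psi$. If only sums over non-random groups are observed, and the smallest group size tends to infinity, however slowly, then the variance is $1$ and the empirical mean is optimal.
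\end{abstract}

\section{Introduction}

Macro-level data arise by adding up the contributions of many individuals, and a basic question is what the sum retains of its terms. Robinson \cite{Rob} and Granger \cite{Gra} observed that aggregating AR(1) processes with random coefficients can produce long memory. Pilipauskait\.e and Surgailis \cite{PilSur} found the scaling limits under aggregation over both individuals and time, and Barczy, Ned\'enyi and Pap \cite{BNP1,BNP2} studied the integer-valued (INAR(1)) analogue. The iterated limits at the boundary between long and short memory are due to Ned\'enyi and Pap \cite{NedPap}.

Unlike the AR(1) results, the INAR(1) theorems of \cite{NedPap} center each series by its conditional mean, which cannot be observed. Our purpose is to find out exactly how far these theorems can be improved by putting a statistic in the place of this centering.

Fix $\lambda\in(0,\infty)$, and let $\alpha$ be a random variable with density
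\begin{equation}\label{density}
 \psi(x)(1-x),\quad x\in(0,1),\qquad\text{where}\quad\lim_{x\uparrow1}\psi(x)=\psi_1\in(0,\infty).
\end{equation}
This is the case $\beta=1$ of the densities $\psi(x)(1-x)^\beta$, and it is assumed throughout. The function $\psi$ is then integrable; no smoothness is required. Given $\alpha$, let
\[
 X_k=\alpha\circ X_{k-1}+\varepsilon_k,\qquad k\in\NN,
\]
where $\circ$ is binomial thinning, the $\varepsilon_k$ are independent Poisson($\lambda$) innovations, and $X_0$ has the stationary Poisson($\lambda/(1-\alpha)$) law. For independent copies $(\alpha^{(j)},X^{(j)})$, $j\in\NN$, put
\[
 M_N:=\sum_{j=1}^N\frac{\lambda}{1-\alpha^{(j)}},\qquad
 \tS^{(N,n)}_t:=\sum_{j=1}^N\sum_{k=1}^{\lfloor nt\rfloor}X^{(j)}_k-\lfloor nt\rfloor M_N .
\]
Let $B$ be a standard Brownian motion. By Theorems 2.3 and 2.4 of \cite{NedPap}, the finite dimensional distributions of $\tS^{(N,n)}/\sqrt{Nn\log n}$ converge to those of $\sqrt{2\lambda\psi_1}B$ if $N\to\infty$ first, and those of $\tS^{(N,n)}/\sqrt{nN\log N}$ converge to those of $\sqrt{\lambda\psi_1}B$ if $n\to\infty$ first. Both statements say that $\tS^{(N,n)}/A_{N,n}$ tends to $B$, where
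\begin{equation}\label{A}
 A_{N,n}:=\sqrt{\lambda\psi_1Nn\log\min(N,n^2)} .
\end{equation}
Below, $N,n\to\infty$ means $\min(N,n)\to\infty$. This covers both orders of iteration, with the inner limit read as an upper or lower limit.

Replacing $M_N$ by a statistic $T$ changes $\tS^{(N,n)}/A_{N,n}$ by exactly $n|T-M_N|/A_{N,n}$ in the supremum norm on $[0,1]$. For the empirical mean
\[
 \oM:=\frac1n\sum_{j=1}^N\sum_{k=1}^nX^{(j)}_k
\]
the signed error is asymptotically standard normal, and the Brownian motion turns into a bridge. We prove two sharp lower bounds for this error.

If all the individual series are observed, the best possible error is asymptotically $\cN(0,\rho(\lambda))$, where
\begin{equation}\label{rho}
 \frac1{\rho(\lambda)}=1-2\lambda+2\lambda\ee^{-2\lambda}\sum_{z\in\ZZ}\frac{I_z'(2\lambda)^2}{I_z(2\lambda)},
 \qquad
 \frac{1+2\lambda}{2+2\lambda}\leq\rho(\lambda)\leq\frac{1+4\lambda}{2+4\lambda},
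\end{equation}
and $I_z$ is the modified Bessel function (Theorem \ref{micro}). The bound applies to every statistic, even one that uses $\lambda$ and $\psi$, and an explicit statistic using neither attains it. Thus the empirical mean is inefficient for every $\lambda$, but the recoverable part $1-\rho(\lambda)$ of the variance of $B_1$ is always less than one half. If only sums over non-random groups are observed, and the smallest group size tends to infinity, then no part of it is recoverable (Theorem \ref{macro}). We do not treat $\beta\ne1$, non-Poisson innovations, or groups of a fixed size greater than one.

Limit theorems with centering by the empirical mean were given for $\beta\neq1$ in \cite[Corollary 4.14]{BNP1}. To our knowledge the optimality of this centering has not been studied. Estimation of sums of latent variables goes back to Robbins. Zhang \cite{Zha} proved information bounds for it, and \cite{FFJ} is a recent contribution for Poisson mixtures. Zhang's bounds concern units with a fixed law and square integrable summands, whereas here the length of the series grows and $\EE((1-\alpha)^{-2})=\infty$. For a single INAR(1) series, Drost, van den Akker and Werker settled efficiency for a fixed coefficient \cite{DAW1}, and for a process started at zero with coefficient $1-h/n^2$ \cite{DAW2}. The series that matter for us lie in neither setting: they are stationary, with $1-\alpha\to0$ and $n(1-\alpha)\to\infty$. The classical efficiency results for the empirical mean under long memory, such as \cite{SamTaq}, compare it with linear estimators only.

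We borrow three ideas. The score is written as a conditional expectation, as in \cite{FreMcC,DAW1}. We integrate by parts in the parameter, as in the van Trees inequality \cite{GilLev}. Posterior normality is deduced from Stein's identity, as in Woodroofe \cite{Woo}. The new ingredients are an exactly unbiased statistic that approximates the score (Proposition \ref{score}), and an inequality showing that added Poisson noise hides the nonlinear part of the score (Proposition \ref{hide}).

\section{Centering of randomized INAR(1) processes based on the individual series}

We begin with one process whose coefficient is a fixed number $a\in(0,1)$. Put $u:=1-a$ and $\mu:=\lambda/u$. The $L^p$ norm for this fixed coefficient is $\|\cdot\|_p$, and $\|\cdot\|:=\|\cdot\|_2$. The letter $K$ denotes constants that do not depend on $u$, $N$ or $n$.

We use the infinite-server representation, in which individuals arrive in Poisson numbers and have geometric lifetimes. For a nonempty finite interval $J\subset\ZZ$, let $\Pi_J$ count the individuals present exactly at the times in $J$. The $\Pi_J$ are independent Poisson variables with means $\lambda ua^{|J|-1}$, and $X_k=\sum_{J\ni k}\Pi_J$. For each $k$ the numbers of survivors, departures and arrivals,
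\[
 C_k:=\sum_{J\supset\{k-1,k\}}\Pi_J,\qquad D_k:=\sum_{\max J=k-1}\Pi_J,\qquad\varepsilon_k=\sum_{\min J=k}\Pi_J,
\]
are independent Poisson variables with means $a\mu=\mu-\lambda$, $\lambda$ and $\lambda$. As in \cite[Remark 2.2]{BNP1},
\begin{equation}\label{pair}
 X_{k-1}=C_k+D_k,\qquad X_k=C_k+\varepsilon_k .
\end{equation}
Put
\[
 \Delta_k:=X_k-X_{k-1}=\varepsilon_k-D_k,\qquad V_k:=\frac{\varepsilon_k+D_k}2-\lambda .
\]
We omit the index of $C,D,\varepsilon,\Delta,V$ when it is $1$. The law of $(\varepsilon,D)$ does not depend on $a$, so the quantities
\[
 \tau(z):=\EE(V\mid\Delta=z),\qquad\kappa:=\frac2\lambda\|\tau(\Delta)\|^2,\qquad\rho:=\frac1{1+\kappa}
\]
depend on $\lambda$ alone. The function $\tau$ is even and $\EE\tau(\Delta)=0$.

\begin{Pro}\label{constant}
We have $\tau(z)=\lambda\bigl(I_z'(2\lambda)/I_z(2\lambda)-1\bigr)$, and $\rho$ satisfies \eqref{rho}. Moreover, $|\tau(z)|\leq|z|/2+\lambda$ and $|\partial_\lambda\tau(z)|\leq1+2\lambda$.
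\end{Pro}

\noindent{\bf Proof of Proposition \ref{constant}.}
Let $p(z):=\PP(\Delta=z)=\ee^{-2\lambda}I_z(2\lambda)$. The identity $\EE(\varepsilon f(\varepsilon))=\lambda\EE f(\varepsilon+1)$ and its counterpart for $D$ give
\[
 \EE(\varepsilon+D\mid\Delta=z)=\lambda\frac{p(z-1)+p(z+1)}{p(z)},\qquad\EE(\varepsilon D\mid\Delta=z)=\lambda^2 .
\]
Since $I_{z-1}+I_{z+1}=2I_z'$, the formulas for $\tau$ and $\rho$ follow.

It also follows that $V':=-(\varepsilon-\lambda)(D-\lambda)/(2\lambda)$ satisfies $\EE(V'\mid\Delta)=\tau(\Delta)$. The variables $V$ and $V'$ are orthogonal, with variances $\lambda/2$ and $1/4$. By Bessel's inequality, $\|\tau(\Delta)\|^2\geq(2/\lambda+4)\|\tau(\Delta)\|^4$, so $\kappa\leq1/(1+2\lambda)$. Further, $\cov(\tau(\Delta),\Delta^2)=\cov(V,\Delta^2)=\lambda$ and $\var(\Delta^2)=2\lambda+8\lambda^2$, so $\kappa\geq1/(1+4\lambda)$ by the Cauchy--Schwarz inequality. These are the bounds in \eqref{rho}.

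Finally, $V=|\Delta|/2+\min(\varepsilon,D)-\lambda$. Given $\Delta=z$, the minimum equals $i$ with probability proportional to $\lambda^{2i}/(i!\,(i+|z|)!)$, and its second moment is at most $\EE(\varepsilon D\mid\Delta=z)=\lambda^2$. This gives the bound on $\tau$. It also gives $\partial_\lambda\tau(z)=2\lambda^{-1}\var(\min(\varepsilon,D)\mid\Delta=z)-1$, and hence the last bound.
\proofend

\begin{Lem}\label{variance}
{\rm(i)} If $e_k=e(X_{k-1},X_k)$ is centered and square integrable, then
\[
 \Bigl\|\sum_{k=1}^ne_k\Bigr\|\leq\sqrt n\,\|e_1\|+\sqrt{2n/u}\,\|\EE(e_1\mid X_0)\| .
\]
{\rm(ii)} If $\phi(D)\in L^2$ is orthogonal to the polynomials in $D$ of degree less than $i$, then $\|\EE(\phi(D)\mid X_0)\|\leq u^{i/2}\|\phi(D)\|$.

\noindent{\rm(iii)} If $\phi(\Delta)\in L^2$ is centered, then $\|\EE(\phi(\Delta)\mid X_0)\|\leq\sqrt u\,\|\phi(\Delta)\|$ and $\|\sum_{k=1}^n\phi(\Delta_k)\|\leq3\sqrt n\,\|\phi(\Delta)\|$.
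\end{Lem}

\noindent{\bf Proof of Lemma \ref{variance}.}
The Charlier polynomials, defined by $\sum_is^iq_i(x;y)=(1+s)^x\ee^{-ys}$, form an orthogonal basis for the Poisson($y$) law, with squared norms $y^i/i!$. Computing conditional generating functions gives
\[
 \EE(q_i(D;\lambda)\mid X_0)=u^iq_i(X_0;\mu),\qquad\EE(q_i(X_1;\mu)\mid X_0)=a^iq_i(X_0;\mu).
\]
The first identity proves (ii), because $u^{2i}\mu^i=u^i\lambda^i$. The second shows that $|\cov(b(X_0),b(X_k))|\leq a^k\var b(X_0)$ for every square integrable $b$. To obtain (i), split $e_k$ into the martingale difference $e_k-\EE(e_k\mid X_{k-1})$ and $\EE(e_k\mid X_{k-1})$, and use $\sum_{k,l=1}^na^{|k-l|}\leq2n/u$. For (iii), note that $\varepsilon$ is independent of $(C,D)$, apply (ii) with $i=1$ to $\EE(\phi(\Delta)\mid D)$, and then apply (i).
\proofend

\medskip

We now define the correction to the empirical mean. Let
\[
 g(x):=n(1-\ee^{-x/n}),\qquad c:=\frac{\EE(g(D)\tau(\Delta))}{\EE(\ee^{-D/n})},\qquad H(x,z):=g(x)\tau(z)-c\,\ee^{-x/n}.
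\]
These depend only on $\lambda$ and $n$, and $|c|\leq K$. Put
\[
 S:=\sum_{k=1}^n(X_k-\mu),\qquad S^*:=S-\frac{2\rho}\lambda\sum_{k=1}^nH(X_{k-1},\Delta_k),\qquad v(u):=n\min\Bigl(\frac1{u^2},\frac nu\Bigr).
\]
Let $p_u$ be the probability function of $(X_0,\dots,X_n)$, and let
\[
 U:=-\partial_u\log p_u(X_0,\dots,X_n).
\]
We write $\xi\approx\xi'$ if $\|\xi-\xi'\|=o(\sqrt n/u)$ whenever $u\to0$ and $nu\to\infty$.

\begin{Pro}\label{score}
For all $u\in(0,1)$ and $n\in\NN$, the variables $S$, $S^*$ and $U$ are centered, and $\|S\|^2+\|S^*\|^2\leq Kv(u)$. Moreover, $2\rho U\approx S^*$.
\end{Pro}

\noindent{\bf Proof of Proposition \ref{score}.}
{\em Step 1: the correction.}
Since $\cov(X_k,X_l)=\mu a^{|k-l|}$, we have $\|S\|^2\leq2\lambda v(u)$. From $g(y+D)=g(y)+\ee^{-y/n}g(D)$ and the choice of $c$ we get $\EE H(y+D,\Delta)=0$ for every $y\geq0$. Conditioning on $C$ in \eqref{pair} shows that $S^*$ is centered.

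Let $b:=\EE(\tau(\Delta)\mid X_0)$. Then $\|b\|\leq K\sqrt u$ by Lemma \ref{variance}(iii), and $\|b\|_8\leq K$. Hence $\|b\|_4$ is bounded and tends to $0$ with $u$. Consider the centered variables
\[
 e_k:=H(X_{k-1},\Delta_k)-g(\mu)\tau(\Delta_k)=\bigl(g(X_{k-1})-g(\mu)\bigr)\tau(\Delta_k)-c\,\ee^{-X_{k-1}/n}.
\]
We have $|g(X_0)-g(\mu)|\leq\min(|X_0-\mu|,n)$ and $\|X_0-\mu\|_4\leq Ku^{-1/2}$. Thus
\[
 \|e_1\|\leq Ku^{-1/2},\qquad\|\EE(e_1\mid X_0)\|\leq K+K\min\bigl(u^{-1/2}\|b\|_4,\,n\sqrt u\bigr),
\]
and Lemma \ref{variance}(i) gives
\[
 \Bigl\|\sum_{k=1}^ne_k\Bigr\|\leq K\sqrt{n/u}+K\sqrt n\min(\|b\|_4/u,\,n).
\]
By Lemma \ref{variance}(iii), $g(\mu)\|\sum_k\tau(\Delta_k)\|\leq K\sqrt n\min(1/u,n)$. All these terms are at most $K\sqrt{v(u)}$, which proves the bound on $S^*$. Also $\sum_ke_k\approx0$, and $g(\mu)/\mu\to1$ as $nu\to\infty$. Therefore
\begin{equation}\label{Sstar}
 S^*\approx S-\frac{2\rho}u\sum_{k=1}^n\tau(\Delta_k).
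\end{equation}

{\em Step 2: the exact score.}
By the Markov property, $p_u$ is the product of the probability functions of the pairs $(X_{k-1},X_k)$, $1\leq k\leq n$, divided by those of $X_k$, $1\leq k<n$. In \eqref{pair} only the law of $C_k$ depends on $\mu$, and $-\partial_u=(\mu/u)\partial_\mu$. Hence
\[
 uU=\frac1a\sum_{k=1}^n\EE(C_k-a\mu\mid X_{k-1},X_k)-\sum_{k=1}^{n-1}(X_k-\mu),
\]
so $U$ is centered. Put $Z_k:=(X_{k-1}+X_k)/2-\mu$ and $R:=(X_0+X_n)/2-\mu$. Then $C_k-a\mu=Z_k-V_k$, and the last sum equals $\sum_{k=1}^nZ_k-R$. This yields
\begin{equation}\label{U}
 U=\frac1a\sum_{k=1}^n\Bigl(Z_k-\frac1u\EE(V_k\mid X_{k-1},X_k)\Bigr)+\frac Ru .
\end{equation}
As $\|X_k-\mu\|=\sqrt{\lambda/u}$, we have
\begin{equation}\label{edges}
 \frac Ru\approx0,\qquad\sum_{k=1}^nZ_k\approx\sum_{k=1}^n(X_{k-1}-\mu)\approx S .
\end{equation}

{\em Step 3: approximation of the score.}
Let $d_k:=\EE(V_k\mid X_{k-1},X_k)-\tau(\Delta_k)$. For any $f$ with $|f|\leq1$ we have $\EE[(V-\tau(\Delta))f(C,\Delta)]=0$. Consequently
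\begin{align*}
 \EE\bigl(d_1f(X_0,\Delta)\bigr)&=\EE\bigl[(V-\tau(\Delta))\bigl(f(C+D,\Delta)-f(C,\Delta)\bigr)\bigr]\\
 &\leq\EE\bigl(|V-\tau(\Delta)|D\bigr)\sum_{i\in\ZZ}|\PP(C=i)-\PP(C=i-1)| .
\end{align*}
By unimodality the last sum is $2\max_i\PP(C=i)$, which tends to $0$ with $u$. So $\|d_1\|_1\to0$, and since $\|d_1\|_4\leq K$, also $\|d_1\|\to0$.

Next, $\EE(d_1\mid X_0)=\EE(\phi(D)\mid X_0)$ with $\phi(D):=\EE(V-\tau(\Delta)\mid D)$. We have $\cov(V,D)=\lambda/2$. Since $D-\lambda=V-\Delta/2$ and $\tau$ is even, $\cov(\tau(\Delta),D)=\kappa\lambda/2$. Thus $\phi(D)-\frac{1-\kappa}2(D-\lambda)$ is orthogonal to $1$ and $D$. As $\EE(D-\lambda\mid X_0)=u(X_0-\mu)$, Lemma \ref{variance}(ii) with $i=2$ shows that
\[
 d_k':=d_k-\frac{1-\kappa}2u(X_{k-1}-\mu)
\]
satisfies $\|\EE(d_1'\mid X_0)\|\leq Ku$. Moreover $\|d_1'\|\to0$, so $u^{-1}\sum_kd_k'\approx0$ by Lemma \ref{variance}(i). Inserting this and \eqref{edges} into \eqref{U} gives
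\[
 aU\approx\frac{1+\kappa}2S-\frac1u\sum_{k=1}^n\tau(\Delta_k).
\]
By \eqref{Sstar} this means $2\rho aU\approx S^*$. Since $a\to1$ and $\|S^*\|\leq K\sqrt n/u$, the claim follows.
\proofend

\medskip

We return to random coefficients. The variables $u_j:=1-\alpha^{(j)}$ have density $u\psi(1-u)$, and we put $\bu:=(u_1,\dots,u_N)$. We write $S_j$, $S_j^*$, $U_j$ for the above variables formed from the $j$th series, and $\xi_j$ for the copies of any other function $\xi$ of $(u,X_0,\dots,X_n)$. Let
\[
 L:=\min(n,\sqrt N),\qquad\ell:=\log L,\qquad A:=A_{N,n}=\sqrt{2\lambda\psi_1Nn\ell},
\]
and assume that $L$ is large. Consider the intervals
\[
 \cW:=[\ell/L,\,1/\ell],\qquad\cW_0:=[2\ell/L,\,1/(2\ell)].
\]
On $\cW$ we have $u\leq1/\ell$ and $nu\geq\ell$, so every relation $\approx$ holds uniformly there.

Let $\varphi$ be the continuous function that equals $1$ on $\cW_0$, vanishes outside $\cW$, and is linear on the two remaining intervals. Then $|u\varphi'(u)|\leq2$. Define
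\[
 \eta(u):=\frac{\psi_1\varphi(u)}{\psi(1-u)}\quad\text{on }\cW,\qquad\eta(u):=0\quad\text{elsewhere},\qquad\eta_j:=\eta(u_j).
\]
By \eqref{density}, $0\leq\eta\leq2$, and $\eta\to1$ uniformly on $\cW_0$. The point of this weight is that its product with the density of $u_j$ is Lipschitz, however irregular $\psi$ is.

\begin{Lem}\label{window}
The following hold as $N,n\to\infty$.

\noindent{\rm(i)} For $i=1,2$, we have $\Gamma_i:=2\lambda nA^{-2}\sum_{j=1}^N\eta_j^iu_j^{-2}\to1$ in $L^2$.

\noindent{\rm(ii)} If $\xi$ is centered and $\|\xi\|^2\leq Kv(u)$ for every $u$, then $\EE|\sum_{j=1}^N(1-\eta_j)\xi_j|=o(A)$.

\noindent{\rm(iii)} If $\xi$ is centered for every $u$ and $\xi\approx0$, then $\EE|\sum_{j=1}^N\eta_j\xi_j|=o(A)$.
\end{Lem}

\noindent{\bf Proof of Lemma \ref{window}.}
Integration gives
\begin{equation}\label{moments}
 \EE\bigl(u_1^{-2}\one_{\cW}(u_1)\bigr)\sim\psi_1\ell,\qquad
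 \EE\bigl(u_1^{-3}\one_{\cW}(u_1)\bigr)\leq KL,\qquad
 \EE\bigl(u_1^{-4}\one_{\cW}(u_1)\bigr)\leq KL^2,
\end{equation}
and the first relation also holds for $\cW_0$. So $\EE\Gamma_i\to1$ and $\var\Gamma_i\leq KL^2/(N\ell^2)\to0$, which is (i). In (iii) the second moment of the sum is $o(Nn\ell)$ by \eqref{moments}.

In (ii), the terms with $u_j<N^{-1/2}$ have total expected absolute value at most
\[
 KN\sqrt n\int_0^{N^{-1/2}}\psi(1-u)\,\dd u\leq K\sqrt{Nn}=o(A).
\]
The sum of the other terms has second moment at most
\[
 KNn\int_{N^{-1/2}}^1(1-\eta(u))^2\min(1/u,n)\,\psi(1-u)\,\dd u .
\]
The interval $[N^{-1/2},1/L]$ is nondegenerate only if $L=n$, and it contributes $O(1)$ to the integral. The intervals $[1/L,2\ell/L]$ and $[1/(2\ell),1]$ contribute $O(\log\ell)$, and $\cW_0$ contributes $o(\ell)$.
\proofend

\medskip

Let $\cX:=(X^{(j)}_k)_{1\leq j\leq N,\,0\leq k\leq n}$ and $\Lambda:=A^{-1}\sum_{j=1}^N\eta_jU_j$. Let $\zeta$ be a standard normal variable, and let $\dtv$ denote the total variation distance. The next criterion serves for both kinds of data.

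\begin{Pro}\label{criterion}
Let $\cD$ be a function of $\cX$, let $T_0$ be an integrable function of $\cD$, and put $W:=n(T_0-M_N)/A$. Suppose that, for some fixed $r\in[1/2,1]$,
\begin{equation}\label{condition}
 \EE\bigl|\EE(2r\Lambda-W\mid\bu,\cD)\bigr|\to0,\qquad N,n\to\infty .
\end{equation}
Then $\EE\dtv(\law(W\mid\cD),\cN(0,r))\to0$. Moreover, for every $x>0$,
\[
 \sup_T\PP\bigl(n|T-M_N|\leq xA\bigr)\to\PP(\sqrt r\,|\zeta|\leq x),
\]
where $T$ ranges over all real functions of $\cD$, and $T_0$ attains this limit.
\end{Pro}

\noindent{\bf Proof of Proposition \ref{criterion}.}
The variable $\cD$ takes countably many values $d$. For each of them choose a continuous $\chi_d:\RR\to[0,1]$. Stein's equation
\[
 rf_d'(w)-wf_d(w)=\chi_d(w)-\EE\chi_d(\sqrt r\zeta)
\]
has a $C^1$ solution with $|f_d|\leq\sqrt{\pi/(2r)}\leq2$ and $|f_d'|\leq2/r\leq4$. This is \cite[Lemma 2.4]{CGS} after rescaling. Write $f:=f_\cD(W)$ and $f':=f_\cD'(W)$.

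Fix the value of $\cX$ and all $u_i$ with $i\ne j$. As a function of $u=u_j$, the variable $W$ then has derivative $\lambda n/(Au^2)$. The function
\[
 u\mapsto\psi_1u\varphi(u)\,p_u(X^{(j)}_0,\dots,X^{(j)}_n)\,f_\cD(W)
\]
is absolutely continuous with support in $\cW$, so its derivative integrates to zero. Sum this identity over the values of $\cX$, and average it over the $u_i$, $i\ne j$. Fubini's theorem applies because $\|U\|_1$ is bounded on $\cW$ for fixed $N,n$, by \eqref{U}. Summing over $j$ and dividing by $A$, we obtain
\[
 \frac12\EE(\Gamma_1f')=\EE\bigl(f(\Lambda-\Lambda_0)\bigr),\qquad
 \Lambda_0:=\frac1A\sum_{j:\,u_j\in\cW}\frac{\psi_1\bigl(\varphi(u_j)+u_j\varphi'(u_j)\bigr)}{u_j\psi(1-u_j)} .
\]
The variable $\Lambda_0$ is a sum of $N$ independent terms, which are centered since $\int(u\varphi(u))'\,\dd u=0$. So $\EE\Lambda_0^2\leq KN\ell/A^2\leq K/n$ by \eqref{moments}. As $f$ is a function of $(\bu,\cD)$,
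\begin{align*}
 \EE(rf'-Wf)&=r\EE\bigl((1-\Gamma_1)f'\bigr)+\EE\bigl(f(2r\Lambda-W)\bigr)-2r\EE(f\Lambda_0)\\
 &\leq4\EE|1-\Gamma_1|+2\EE\bigl|\EE(2r\Lambda-W\mid\bu,\cD)\bigr|+4\EE|\Lambda_0| .
\end{align*}
The right side tends to $0$ and does not depend on the functions $\chi_d$. The supremum of the left side over these functions is $\EE\dtv(\law(W\mid\cD),\cN(0,r))$. This proves the first assertion.

For any $T$, the variable $n(T-M_N)/A$ differs from $W$ by a function of $\cD$. Since $\PP(|\sqrt r\zeta+y|\leq x)$ is largest at $y=0$, the second assertion follows by conditioning on $\cD$.
\proofend

\medskip

Showing the dependence on $\lambda$ in the notation, put
\begin{gather*}
 \hM(\lambda):=\oM-\frac{2\rho(\lambda)}{\lambda n}\sum_{j=1}^N\sum_{k=1}^nH_\lambda\bigl(X^{(j)}_{k-1},\Delta^{(j)}_k\bigr),\\
 \widehat\lambda:=\frac1{2Nn}\sum_{j=1}^N\sum_{k=1}^n\bigl(\Delta^{(j)}_k\bigr)^2 .
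\end{gather*}
Our estimator is $\hM:=\hM(\widehat\lambda)$, with $\hM:=\oM$ if $\widehat\lambda=0$. It is computed from $\cX$ alone.

\begin{Thm}\label{micro}
Under \eqref{density}, as $N,n\to\infty$,
\[
 \EE\dtv\Bigl(\law\Bigl(\frac{n(\hM-M_N)}{A_{N,n}}\,\Big|\,\cX\Bigr),\,\cN(0,\rho(\lambda))\Bigr)\to0 .
\]
For every $x>0$,
\[
 \sup_T\PP\bigl(n|T-M_N|\leq xA_{N,n}\bigr)\to\PP\bigl(\sqrt{\rho(\lambda)}\,|\zeta|\leq x\bigr),
\]
where $T$ ranges over all real functions of $\cX$, which may depend on $\lambda$ and $\psi$. The limit is attained by $T=\hM$.
\end{Thm}

So, in the two normalizations of \cite{NedPap}, the error variances $2\lambda\psi_1$ and $\lambda\psi_1$ of the empirical mean can be lowered to $2\lambda\psi_1\rho(\lambda)$ and $\lambda\psi_1\rho(\lambda)$, and no further.

\medskip

\noindent{\bf Proof of Theorem \ref{micro}.}
First take $T_0=\hM(\lambda)$ with the true $\lambda$. Then $W=A^{-1}\sum_jS_j^*$, and
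\[
 A(2\rho\Lambda-W)=\sum_{j=1}^N\eta_j(2\rho U_j-S_j^*)-\sum_{j=1}^N(1-\eta_j)S_j^* .
\]
By Proposition \ref{score} and Lemma \ref{window}, this is $o(A)$ in $L^1$. Proposition \ref{criterion} with $\cD=\cX$ and $r=\rho$ gives the theorem with $\hM(\lambda)$ in place of $\hM$. Since $\hM-\hM(\lambda)$ is a function of $\cX$, it remains to show that $n(\hM-\hM(\lambda))/A\to0$ in probability.

Lemma \ref{variance}(iii) with $\phi(z)=z^2-2\lambda$ gives $\EE(\widehat\lambda-\lambda)^2\leq K/(Nn)$. Let the parameter $\lambda'$ range over $[\lambda/2,2\lambda]$. By Proposition \ref{constant} and $0\leq g(x)\leq x$, the integrands in the definitions of $\kappa$ and $c$, and their derivatives in $\lambda'$, are bounded by a polynomial in $(\varepsilon,D)$ that does not depend on $n$. So is the logarithmic derivative of the Poisson weights. The denominator of $c$ is at least $\ee^{-2\lambda}$. Hence $\rho$ and $c$ have bounded derivatives, uniformly in $n$, and
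\[
 \bigl|\partial_{\lambda'}\bigl(\rho(\lambda')H_{\lambda'}(x,z)/\lambda'\bigr)\bigr|\leq K(1+x)(1+|z|).
\]
With probability tending to one, therefore,
\[
 n|\hM-\hM(\lambda)|\leq K|\widehat\lambda-\lambda|\sum_{j=1}^N\sum_{k=1}^n\bigl(1+X^{(j)}_{k-1}\bigr)\bigl(1+|\Delta^{(j)}_k|\bigr).
\]
The double sum has expectation at most $KNn\EE(1/u_1)$, and $\EE(1/u_1)=\int_0^1\psi<\infty$. So the right side is $O_{\PP}(\sqrt{Nn})=o_{\PP}(A)$.
\proofend

\medskip

We next describe what the optimal centering leaves of the Brownian motion. For a statistic $T$ put
\[
 S^T_t:=\sum_{j=1}^N\sum_{k=1}^{\lfloor nt\rfloor}X^{(j)}_k-\lfloor nt\rfloor T,\qquad t\in[0,1].
\]
For $r\in[0,1]$, let $B^{(r)}$ be a centered Gaussian process on $[0,1]$ with covariance $\min(s,t)-rst$, independent of $\zeta$. Convergence of finite dimensional distributions is denoted by $\distrf$.

\begin{Thm}\label{process}
Under \eqref{density}, as $N,n\to\infty$,
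\[
 A_{N,n}^{-1}\bigl(S^{\hM}_t,\,\tS^{(N,n)}_t\bigr)_{t\in[0,1]}\distrf\bigl(B^{(\rho)}_t,\,B^{(\rho)}_t+t\sqrt\rho\,\zeta\bigr)_{t\in[0,1]} .
\]
\end{Thm}

\noindent{\bf Proof of Theorem \ref{process}.}
We first check that $\tS^{(N,n)}/A\distrf B$ when $\min(N,n)\to\infty$. Let $S_j(t):=\sum_{k=1}^{\lfloor nt\rfloor}(X^{(j)}_k-\lambda/u_j)$. By Lemma \ref{window}(ii) we may replace $\tS^{(N,n)}_t$ by $\sum_j\eta_jS_j(t)$. Fix finitely many $t_i\in[0,1]$ and $\theta_i\in\RR$. Given $\bu$, the variable $A^{-1}\sum_{i,j}\theta_i\eta_jS_j(t_i)$ is a linear combination of the centered Poisson variables $\Pi^{(j)}_J-\EE(\Pi^{(j)}_J\mid\bu)$, with coefficients bounded by $K\eta_j|J\cap[1,n]|/A$. We have
\[
 \sum_J|J\cap[1,n]|^3\lambda ua^{|J|-1}\leq n\sum_{l\geq1}l^3\lambda ua^{l-1}\leq\frac{6\lambda n}{u^3}.
\]
So the logarithm of its conditional characteristic function at $1$ equals minus one half of its conditional variance, up to an error of at most $KnA^{-3}\sum_j\eta_j^3u_j^{-3}$. By \eqref{moments} the expected error is at most $KNnL/A^3\to0$. Furthermore,
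\[
 \cov(S_j(s),S_j(t)\mid\bu)=\frac{\lambda(2-u_j)}{u_j^2}\lfloor n\min(s,t)\rfloor+O(u_j^{-3}),
\]
which is $2\lambda nu_j^{-2}(\min(s,t)+o(1))$ uniformly for $u_j\in\cW$. Since $\Gamma_2\to1$, the conditional variance tends to $\var(\sum_i\theta_iB_{t_i})$ in probability. Thus $\tS^{(N,n)}/A\distrf B$.

Now let $W:=n(\hM-M_N)/A$ and $\Xi:=A^{-1}\sum_i\theta_iS^{\hM}_{t_i}$. As $\Xi$ is a function of $\cX$, Theorem \ref{micro} gives
\[
 \EE\ee^{\ii\Xi+\ii\vartheta W}=\ee^{-\rho\vartheta^2/2}\EE\ee^{\ii\Xi}+o(1),\qquad\text{uniformly in }\vartheta\in\RR .
\]
We have $\tS^{(N,n)}_t/A=S^{\hM}_t/A+\lfloor nt\rfloor W/n$. The choice $\vartheta=\sum_i\theta_i\lfloor nt_i\rfloor/n$ therefore shows that $S^{\hM}/A\distrf B^{(\rho)}$. General $\vartheta$ gives joint convergence with $W$, whose limit $\sqrt\rho\,\zeta$ is independent of $B^{(\rho)}$.
\proofend

\section{Centering of randomized INAR(1) processes based on group sums}

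Again we begin with one process with a fixed coefficient. Put
\[
 G_k:=Z_k-\frac{1+a}uV_k=C_k-\frac au(D_k+\varepsilon_k)+a\mu,\qquad G:=\sum_{k=1}^nG_k .
\]
The sequence $X_0,C_1,X_1,C_2,\dots$ is a Markov chain, so the conditioning in \eqref{U} may be extended to $X_0,\dots,X_n$. Eliminating $V_k$ and using \eqref{edges}, we get
\begin{equation}\label{split}
 2U\approx S+\frac2{a(1+a)}\EE(G\mid X_0,\dots,X_n).
\end{equation}
We show that the second term is hidden when the series is observed together with many short-lived individuals. The reason is that the counts cannot distinguish one long life from several consecutive shorter ones.

\begin{Pro}\label{hide}
Let $P_0,\dots,P_n$ be independent Poisson variables with mean $\nu>0$, independent of the $\Pi_J$, and let $Y:=(X_k+P_k)_{0\leq k\leq n}$. Then
\[
 \|\EE(G\mid Y)\|^2\leq2(1+\lambda)^2\min(1,\nu^{-1/2})\,\frac n{u^2}.
\]
\end{Pro}

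\noindent{\bf Proof of Proposition \ref{hide}.}
Let $\gamma:=\min(1,\nu^{-1/2})$. Put $Q^-_0:=1$, $Q^+_{n+1}:=1$ and, for $1\leq k\leq n$,
\begin{align*}
 Q^-_k&:=\gamma\frac{D_k}\lambda+(1-\gamma)\frac{P_{k-1}}\nu\bigl(u+aQ^-_{k-1}\bigr),\\
 Q^+_k&:=\gamma\frac{\varepsilon_k}\lambda+(1-\gamma)\frac{P_k}\nu\bigl(u+aQ^+_{k+1}\bigr),\\
 Q_k&:=(Q^-_k-1)(Q^+_k-1).
\end{align*}
The variable $Q^-_k$ depends only on the $\Pi_J$ with $\max J<k$ and the $P_i$ with $i<k$. Let $Y^-_k$ be the contribution of these variables to the vector $Y$. Likewise, $Q^+_k$ depends only on the $\Pi_J$ with $\min J\geq k$ and the $P_i$ with $i\geq k$, and their contribution is denoted by $Y^+_k$.

{\em Step 1: an identity.}
Let $J^-_k$ be a random interval ending at $k-1$ and $J^+_k$ one starting at $k$. Their lengths are independent of each other and of everything else, and equal $l\geq1$ with probability $ua^{l-1}$. Indicators of intervals are regarded as vectors indexed by $0,\dots,n$. We claim that, for all bounded $F$,
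\begin{equation}\label{shift}
 \EE\bigl(F(Y^\pm_k)Q^\pm_k\bigr)=\EE F\bigl(Y^\pm_k+\one_{J^\pm_k}\bigr).
\end{equation}
For the minus sign we use induction on $k$. The case $k=0$ holds because $J^-_0$ does not meet $[0,n]$. Weighting an expectation by a Poisson variable divided by its mean has the effect of increasing that variable by one. So the weight $D_k/\lambda$ adds $\one_{J^-_k}$, and the weight $P_{k-1}/\nu$ adds $\one_{\{k-1\}}$. The pair $(Y^-_{k-1},Q^-_{k-1})$ is independent of $(Y^-_k-Y^-_{k-1},P_{k-1})$. By the induction hypothesis, the further weight $u+aQ^-_{k-1}$ therefore adds nothing with probability $u$, and adds $\one_{J^-_{k-1}}$ with probability $a$. Together with $\{k-1\}$ this is an interval with the law of $J^-_k$. This proves \eqref{shift} for the minus sign, and the other case is symmetric. In particular $\EE Q^\pm_k=1$.

The interval $[k-l,k+l'-1]$ has Poisson mean $a\mu\cdot ua^{l-1}\cdot ua^{l'-1}$. The pairs $(Y^-_k,Q^-_k)$ and $(Y^+_k,Q^+_k)$ and the remainder $Y-Y^-_k-Y^+_k$ are independent. Thus \eqref{shift} gives
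\[
 \EE(F(Y)C_k)=a\mu\EE F\bigl(Y+\one_{J^-_k}+\one_{J^+_k}\bigr)=a\mu\EE\bigl(F(Y)Q^-_kQ^+_k\bigr).
\]
In the same way, $\EE(F(Y)D_k)=\lambda\EE(F(Y)Q^-_k)$ and $\EE(F(Y)\varepsilon_k)=\lambda\EE(F(Y)Q^+_k)$. By the second expression for $G_k$,
\begin{equation}\label{GQ}
 \EE(G_k\mid Y)=a\mu\EE(Q_k\mid Y).
\end{equation}

{\em Step 2: second moments.}
By the choice of $\gamma$,
\begin{equation}\label{contract}
 (1-\gamma)^2\EE\bigl((P_i/\nu)^2\bigr)=(1-\gamma)^2(1+\gamma^2)\leq1-\gamma .
\end{equation}
Since $D_k$, $P_{k-1}$ and $Q^-_{k-1}$ are independent, it follows that
\[
 \var Q^-_k\leq\gamma^2(1+1/\lambda)+(1-\gamma)\var Q^-_{k-1}.
\]
By induction and symmetry, $\var Q^\pm_k\leq\gamma(1+1/\lambda)$ for all $k$.

Let $k\leq l$. Iterating the recursions gives
\[
 Q^+_k-1=\Theta\,(Q^+_l-1)+\Theta',\qquad Q^-_l-1=\Theta\,(Q^-_k-1)+\Theta'',
\]
where $\Theta:=\prod_{i=k}^{l-1}a(1-\gamma)P_i/\nu$. The triple $(\Theta,\Theta',\Theta'')$ depends only on $P_k,\dots,P_{l-1}$ and on those $\Pi_J$ for which $J$ meets $[k,l-1]$. Hence this triple and the centered variables $Q^-_k-1$ and $Q^+_l-1$ are mutually independent. Using \eqref{contract}, we obtain
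\[
 \EE(Q_kQ_l)=\EE(\Theta^2)\var Q^-_k\var Q^+_l\leq(1-\gamma)^{l-k}\gamma^2(1+1/\lambda)^2 .
\]
So $\|\sum_{k=1}^nQ_k\|^2\leq2n\gamma(1+1/\lambda)^2$. The assertion follows from \eqref{GQ} and $a\mu\leq\lambda/u$.
\proofend

\medskip

For each $N,n$, take a non-random partition of $\{1,\dots,N\}$ into groups. Let $\cY$ consist of the sums of $X^{(j)}_k$ over $j$ in each group, for $0\leq k\leq n$. The case of a single group corresponds to observing only the aggregated series.

\begin{Thm}\label{macro}
Assume \eqref{density}, and suppose that the smallest group size tends to infinity as $N,n\to\infty$. Then
\[
 \EE\dtv\Bigl(\law\Bigl(\frac{n(\oM-M_N)}{A_{N,n}}\,\Big|\,\cY\Bigr),\,\cN(0,1)\Bigr)\to0 .
\]
For every $x>0$,
\[
 \sup_T\PP\bigl(n|T-M_N|\leq xA_{N,n}\bigr)\to\PP(|\zeta|\leq x),
\]
where $T$ ranges over all real functions of $\cY$, which may depend on $\lambda$ and $\psi$. The limit is attained by $T=\oM$.
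\end{Thm}

\noindent{\bf Proof of Theorem \ref{macro}.}
We verify \eqref{condition} for $\cD=\cY$, $T_0=\oM$ and $r=1$. Here $W=A^{-1}\sum_jS_j$.

Let $h$ be the minimum of $\lfloor\ell\rfloor$ and the smallest group size, so that $h\to\infty$. Cut every group into blocks with sizes in $[h,2h)$. Let $\cH$ be the $\sigma$-field generated by $\bu$ and the block sums at times $0,\dots,n$. Then $\sigma(\bu,\cY)\subset\cH\subset\sigma(\bu,\cX)$, and it suffices to show that $\EE(2\Lambda-W\mid\cH)\to0$ in $L^1$. Let $G^{(j)}$ be the variable $G$ of the $j$th series. By \eqref{split}, Lemma \ref{window} and the tower property,
\[
 \EE(2\Lambda-W\mid\cH)=\frac1A\sum_{j=1}^Nw_j\EE(G^{(j)}\mid\cH)+o(1)\qquad\text{in }L^1,
\]
where $w_j:=2\eta_j/((1-u_j)(2-u_j))\leq K\one_\cW(u_j)$.

Condition on $\bu$. The variables $\EE(G^{(j)}\mid\cH)$ are centered, and each is a function of the sums of its own block. Those from different blocks are therefore independent. Let $O_j$ be the set of the other indices in the block of $j$, and put
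\[
 \nu_j:=\lambda\sum_{i\in O_j}u_i,\qquad\gamma_j:=\min(1,\nu_j^{-1/2}),\qquad m_j:=\#\{i\in O_j:u_i\in\cW\}.
\]
The variables $P_k:=\sum_{i\in O_j}\Pi^{(i)}_{\{k\}}$ are independent Poisson($\nu_j$). The block sum equals $X^{(j)}+P$ plus a process independent of $(\Pi^{(j)},P)$. By Jensen's inequality and Proposition \ref{hide},
\[
 \EE\bigl(\EE(G^{(j)}\mid\cH)^2\,\big|\,\bu\bigr)\leq K\gamma_jnu_j^{-2}.
\]
Apply the Cauchy--Schwarz inequality to the indices with $u_j\in\cW$ in each block. Since $(m_j,\gamma_j)$ is independent of $u_j$, \eqref{moments} gives
\begin{align*}
 \EE\Bigl(\frac1A\sum_{j=1}^Nw_j\EE(G^{(j)}\mid\cH)\Bigr)^2
 &\leq\frac{Kn}{A^2}\sum_{j=1}^N\EE\bigl((1+m_j)\gamma_ju_j^{-2}\one_\cW(u_j)\bigr)\\
 &\leq K\max_j(\EE\gamma_j+\EE m_j).
\end{align*}
Each $\nu_j$ is a sum of at least $h-1$ independent copies of $\lambda u_1$, so $\max_j\EE\gamma_j\to0$ by the law of large numbers. Finally, $\EE m_j\leq2h\PP(u_1\leq1/\ell)\leq Kh/\ell^2\to0$. Thus \eqref{condition} holds, and Proposition \ref{criterion} applies.
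\proofend

\medskip

Since $n(\oM-M_N)=\tS^{(N,n)}_1$, Theorem \ref{macro} says that the endpoint of the process studied in \cite{NedPap} is asymptotically independent of all the group sums together. What these sums reveal of its Brownian limit on $[0,1]$ is exactly the bridge $(B_t-tB_1)_{t\in[0,1]}$, which is the limit of $S^{\oM}/A_{N,n}$.

\end{document}
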